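# A short proof of asymptotic false discovery and nondiscovery rate control for large-scale sequential data

Claude

*Autonomous unpublished manuscript*

### Abstract

When many data streams are observed in stages, one would like to stop early and still keep both the false discovery rate (FDR) and the false nondiscovery rate (FNR) small. Roy, De and Bhandari (2023) proposed a rule for this purpose based on estimated local false discovery rates. Their main theorem states that it controls the two rates at levels $\alpha$ and $\beta$ as the number of hypotheses grows. We give a three-step proof from the law of large numbers and Kolmogorov's inequality. No limit of the cutoffs or of the stopping time is needed, because each error constraint keeps the denominator of the other error proportion large. The argument applies when the proportion $\pi_1$ of alternatives satisfies $\beta<\pi_1<1-\alpha$. The original proof uses this condition without stating it, and we show that the theorem is false without it. We also prove the theorem at all levels under a stronger reading of its hypotheses.

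## 1 Introduction

Experiments in genomics, imaging and surveillance often produce thousands of hypotheses at once. Wrong rejections are then commonly measured by the FDR of Benjamini and Hochberg (1995), and wrong acceptances by the FNR of Genovese and Wasserman (2002). In the two-group model of Efron et al. (2001), the evidence on each hypothesis is summarized by its local false discovery rate (lfdr). Sun and Cai (2007) rank the estimated lfdr values and reject for as long as their running average stays below the target level. Later analyses of such rules include Cao, Chen and Zhang (2022) and Nie and Wu (2023).

Those works fix the sample size. For data arriving over time, the literature has three branches. In the first, all streams stop together (De and Baron, 2012; Song and Fellouris, 2017; He and Bartroff, 2021). In the second, each stream has its own stopping time (Bartroff and Song, 2020). In the third, the hypotheses themselves arrive one by one (Foster and Stine, 2008).

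The rule of Roy, De and Bhandari (2023), hereafter RDB, belongs to the first branch. It samples until the hypotheses can be split into a rejected set with estimated FDR at most $\alpha$ and an accepted set with estimated FNR at most $\beta$. Their main result, Theorem 3, asserts that the true rates are then controlled asymptotically.

This article makes three contributions. I. We give a short, self-contained proof of that theorem, which also bounds the realized error proportions. II. We show that the proof covers exactly those $(\alpha,\beta,\pi_1)$ for which the theorem is true under coordinatewise consistency of the estimates. III. We give two ways to recover the conclusion at other levels.

Section 2 sets out the model. Section 3 contains the rule, the theorems and the counterexamples. Section 4 compares our argument with earlier ones. The whole proof of the main theorem is Appendix A, and Appendix B treats the other levels.

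## 2 Model Description

Write $[m]=\{1,\dots,m\}$. For $i\in[m]$, let $\theta_i=0$ if the $i$-th null hypothesis is true and $\theta_i=1$ otherwise. The information available at time $n$ is a $\sigma$-field $\sigma_n$, increasing in $n$, and it determines a vector of test statistics $\mathbf S_n=(S_n^1,\dots,S_n^m)$.

A sequential test $(T,\boldsymbol\delta)$ consists of a stopping time and a $\sigma_T$-measurable vector of decisions. If it makes $R$ rejections, $V$ false rejections and $W$ false acceptances, put

$$
FDP=\frac{V}{R\vee1},\qquad FNP=\frac{W}{(m-R)\vee1},\qquad FDR=E(FDP),\qquad FNR=E(FNP).
$$

On $\{T=\infty\}$ we count both proportions as $1$. For $\alpha,\beta\in(0,1)$, let

$$
\Delta'(\alpha,\beta)=\Big\{(T,\boldsymbol\delta):\ \limsup_{m\to\infty}FDR\le\alpha\ \text{ and }\ \limsup_{m\to\infty}FNR\le\beta\Big\}.
$$

RDB write $\lim$, which we read as $\limsup$ since the limits need not exist. Define $t_n^i=\mathbb P(\theta_i=0\mid\mathbf S_n)$. The assumptions are numbered as in RDB.

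**Assumption 1.** For each $i$, $t_n^i\to1-\theta_i$ in probability as $n\to\infty$.

**Assumption 2.** For each $n$, the pairs $(\theta_i,S_n^i)$ are independent and identically distributed, with a law that does not depend on $m$. We have $\mathbb P(\theta_i=j)=\pi_j\in(0,1)$ for $j=0,1$, and given $\theta_i=j$ the statistic $S_n^i$ has density $f_{jn}$.

Under Assumption 2 the joint density factorizes over $i$. Hence the $\theta_i$ are independent given $\mathbf S_n$, and $t_n^i$ is the lfdr

$$
t_n^i=\frac{\pi_0f_{0n}(S_n^i)}{\pi_0f_{0n}(S_n^i)+\pi_1f_{1n}(S_n^i)}.
$$

As in RDB, it is estimated by a number $\hat t_n^i\in[0,1]$ computed from $\mathbf S_n$.

**Assumption 3.** For each fixed $n$, $\ \sum_{i=1}^m|\hat t_n^i-t_n^i|=o_p(m)$ as $m\to\infty$.

RDB assume that $\hat t_n^i-t_n^i\to0$ in probability for all $i\in[m]$. Their proof uses this in the form $\max_iE|\hat t_n^i-t_n^i|\to0$, to which it is equivalent for estimators that treat the coordinates symmetrically. That form implies Assumption 3 by Markov's inequality.

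## 3 Data-driven rule under two group mixture model

### 3.1 The rule and its error control

At time $n$, rank the hypotheses by increasing $\hat t_n^i$, breaking ties by index. For $0\le s\le m$, let $\mathfrak R_n(s)$ be the set of the first $s$ hypotheses. Call $s$ *admissible at time $n$* if

$$
\sum_{i\in\mathfrak R_n(s)}\hat t_n^i\le\alpha s
\qquad\text{and}\qquad
\sum_{i\notin\mathfrak R_n(s)}(1-\hat t_n^i)\le\beta(m-s). \tag{1}
$$

> **Algorithm 1 (the rule $(T_d,\hat{\boldsymbol\delta})$ of RDB).** Fix a pilot sample size $k$. Stop at the first time $T_d\ge k$ at which some $s$ is admissible. Choose any such $s$ and reject exactly the hypotheses in $\mathfrak R_{T_d}(s)$.

RDB describe the rule through two counts. The count $\hat r_n$ is the largest $s$ satisfying the first inequality in (1), and $\hat a_n$ is the largest $m-s$ satisfying the second. Running averages of ordered numbers are monotone, so (1) is equivalent to $m-\hat a_n\le s\le\hat r_n$. This gives their stopping criterion $\hat r_n+\hat a_n\ge m$ and their range for $s$.

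**Theorem 1.** *Fix $\alpha,\beta\in(0,1)$ and suppose Assumptions 1–3 hold. There is a constant $N$ such that $\mathbb P(T_d\le N)\to1$ as $m\to\infty$. For every way of choosing the admissible $s$,*

$$
FDP\le\alpha+o_p(1)\quad\text{if }\pi_1>\beta,
\qquad\qquad
FNP\le\beta+o_p(1)\quad\text{if }\pi_0>\alpha.
$$

*In particular, $(T_d,\hat{\boldsymbol\delta})\in\Delta'(\alpha,\beta)$ whenever*

$$
\beta<\pi_1<1-\alpha. \tag{2}
$$

Appendix A contains the proof.

**Discussion 1:** Condition (2) excludes two situations in which no data are needed. If $\pi_1\le\beta$, accepting everything meets both targets. If $\pi_0\le\alpha$, rejecting everything does.

The condition is absent from the statement of Theorem 3 of RDB, but their proof uses it. The proof of their Lemma 13 asserts that an lfdr falls below the limiting acceptance cutoff with positive probability. When $\pi_1\le\beta$, that cutoff is $0$ and the assertion fails. The corresponding assertion for FNR needs $\pi_0>\alpha$.

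**Discussion 2:** RDB reject every hypothesis whose estimate is at most the $s$-th smallest. Their analysis takes the estimates to be distinct (see the proof of their Lemma 8), and the rejected set is then $\mathfrak R_{T_d}(s)$. Splitting ties by index lets Theorem 1 cover discrete statistics too.

Theorem 1 also holds with ties kept together, provided each $t_n^1$ has a continuous law. Indeed, fix $\eta>0$. By Assumption 3, all but $o_p(m)$ members of the largest block of equal estimates have $t_n^i$ in a single interval of length $2\eta$. Applying the Glivenko–Cantelli theorem and letting $\eta\downarrow0$ shows that this block has size $o_p(m)$. So $V$, $W$ and $R$ change only by $o_p(m)$, which does not affect Step 3 of Appendix A.

### 3.2 The remaining levels

The following examples show that (2) cannot be removed. Both satisfy Assumptions 1 and 2 and use symmetric estimators with $\max_iE|\hat t_n^i-t_n^i|\to0$.

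**Example 1:** Let $\pi_1\le\beta$, with $\alpha$ arbitrary. Let $S_n^i$ be the sum of the first $n$ terms of an independent $N(\theta_i,1)$ sequence, and let $J$ maximize $t_k^i$ over $i$. Put $\hat t_n^i=t_n^i$ for $n>k$, and

$$
\hat t_k^J=0,\qquad 1-\hat t_k^i=(1-m^{-1/4})(1-t_k^i)\quad(i\ne J).
$$

Then $E|\hat t_k^i-t_k^i|\le m^{-1/4}+m^{-1}$. With probability tending to one,

$$
\sum_{i\ne J}(1-\hat t_k^i)\le(1-m^{-1/4})\big(\pi_1m+O_p(\sqrt m)\big)\le\beta(m-1),
$$

so $s=1$ is admissible at time $k$. This choice rejects only $J$. Since $\mathbb P(\theta_J=0)=E(\max_it_k^i)\to1$, it gives $FDR\to1$. Exchanging nulls and alternatives gives an example with $FNR\to1$ whenever $\pi_0\le\alpha$.

**Example 2:** On the boundary of (2) there may be no good choice of $s$ at all. Let $\pi_1=\beta<1-\alpha$. Change Example 1 at time $k$ only, making $S_k^i$ standard normal under both hypotheses, so that $t_k^i=\pi_0$. Put $\hat t_k^i=\alpha$ at the coordinate with the largest statistic and $\hat t_k^i=\pi_0$ elsewhere. The only admissible value at time $k$ is $s=1$, and $FDR=\pi_0>\alpha$ for every $m$.

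In both examples a single bad estimate determines the whole rejection set. The next theorem gives two ways to prevent this.

**Theorem 2.** *Fix any $\alpha,\beta\in(0,1)$ and suppose Assumptions 1–3 hold. Then $(T_d,\hat{\boldsymbol\delta})\in\Delta'(\alpha,\beta)$ in each of the following cases.*

*(a) For each $n$, $\max_i|\hat t_n^i-t_n^i|\to0$ in probability, and $t_n^i=\mathbb P(\theta_i=0\mid\sigma_n)$ for all $i$. Here $\pi_1$ and the choice of $s$ are arbitrary.*

*(b) We have $\pi_1\notin\{\beta,1-\alpha\}$, and the rule takes $s\in\{0,m\}$ whenever one of these values is admissible.*

Appendix B contains the proof.

**Discussion:** Case (a) is the theorem of RDB at all levels, with their consistency assumption read uniformly over the coordinates. Its second condition holds when $\mathbf S_n$ is sufficient for $(\theta_1,\dots,\theta_m)$. It is what justifies replacing $1-\theta_i$ by $t_T^i$ at a stopping time $T$, as RDB do in their Lemmas 5, 6 and 13. Theorem 1 needs neither condition.

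## 4 Comparison with existing proofs

RDB first express the rule through two random cutoffs. They obtain the limits of these cutoffs from the proof of Lemma A.5 of Sun and Cai (2007), and deduce that $T_d$ converges to a constant. At that constant time they treat the numerators and denominators of the error proportions by covariance calculations. This occupies their Lemmas 3 and 8–13.

Our proof uses none of these results. The stopping time only has to be bounded, and this follows because the true number of alternatives becomes admissible. The denominators come from counting: a rule that misses few alternatives must reject many hypotheses, and a rule that rejects few nulls must accept many. We do not identify the limit of $T_d$, which is a separate claim of RDB (their Lemma 12).

Several ingredients are borrowed.

- Assumption 3 is condition (C3) of Cao, Chen and Zhang (2022). Their fixed-sample FDR theorem also assumes continuous limits for the empirical processes and a strictly feasible threshold. Neither is needed here.
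- Bounding an estimation error over all cutoffs at once is a familiar device; see Storey, Taylor and Siegmund (2004).
- Indexing lfdr rules by their number of rejections appears, for example, in Nie and Wu (2023, Lemma 7).
- The conditioning in Theorem 2(a) is the usual posterior calculation (Müller et al., 2004), which RDB use for their oracle rule.

The thesis of Roy (2026) also treats large-scale sequential testing. We have not examined its proofs, so our comparison is with the 2023 article.

## Appendix A. Proof of Theorem 1

Let $m_1=\sum_i\theta_i$ and $m_0=m-m_1$, so that $m_j=\pi_jm+o_p(m)$. Put

$$
e_n^i=1-\theta_i-\hat t_n^i.
$$

**Step 1: The rule stops by a fixed time.** By Assumption 1 and bounded convergence, there is an $N\ge k$, not depending on $m$, such that

$$
\varepsilon:=E|1-\theta_1-t_N^1|<\min(\alpha\pi_1,\beta\pi_0).
$$

The law of large numbers and Assumption 3 give $\sum_i|e_N^i|=\varepsilon m+o_p(m)$. Hence, with probability tending to one,

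$$
\sum_{i:\,\theta_i=1}\hat t_N^i+\sum_{i:\,\theta_i=0}(1-\hat t_N^i)=\sum_{i=1}^m|e_N^i|\le\min(\alpha m_1,\beta m_0).
$$

The first sum on the left does not increase if it is taken over the $m_1$ smallest estimates instead. The second does not increase if it is taken over the $m_0$ largest. So $s=m_1$ satisfies (1) at time $N$ on this event, and $\mathbb P(T_d\le N)\to1$.

**Step 2: Until then, the estimated error counts are accurate.** Kolmogorov's inequality states that independent centered variables $Y_1,\dots,Y_m$ satisfy $\mathbb P(\max_s|Y_1+\dots+Y_s|\ge x)\le x^{-2}\sum_i\operatorname{var}(Y_i)$ for $x>0$.

Fix $n$. Given $\mathbf S_n$, the ranking is fixed, and the variables $1-\theta_i-t_n^i$ are independent and centered, with variance at most $1/4$. Apply the inequality conditionally, in rank order, and take expectations. For every $\eta>0$ we obtain

$$
\mathbb P\Big(\max_{0\le s\le m}\Big|\sum_{i\in\mathfrak R_n(s)}(1-\theta_i-t_n^i)\Big|\ge\eta m\Big)\le\frac1{4\eta^2m}.
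$$

Replacing $t_n^i$ by $\hat t_n^i$ changes each sum by at most $\sum_i|\hat t_n^i-t_n^i|=o_p(m)$. Since $N$ is fixed,

$$
M:=\max_{k\le n\le N}\ \max_{0\le s\le m}\Big|\sum_{i\in\mathfrak R_n(s)}e_n^i\Big|=o_p(m).
$$

**Step 3: Each constraint bounds the other denominator.** Work on $\{T_d\le N\}$. Let $n=T_d$ and let $s$ be the chosen value, so that $R=s$. By (1),

$$
V=\sum_{i\in\mathfrak R_n(s)}(\hat t_n^i+e_n^i)\le\alpha R+M,
\qquad
W=\sum_{i\notin\mathfrak R_n(s)}(1-\hat t_n^i-e_n^i)\le\beta(m-R)+2M. \tag{3}
$$

The factor $2$ arises because a sum over the complement of $\mathfrak R_n(s)$ is the difference of the sums over $\mathfrak R_n(m)$ and $\mathfrak R_n(s)$.

Every alternative is either rejected or falsely accepted, and every null is either accepted or falsely rejected. Therefore

$$
\begin{aligned}
R&\ \ge\ m_1-W\ \ge\ m_1-\beta m-2M=(\pi_1-\beta)m+o_p(m),\\
m-R&\ \ge\ m_0-V\ \ge\ m_0-\alpha m-M=(\pi_0-\alpha)m+o_p(m).
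\end{aligned}
$$

If $\pi_1>\beta$, dividing the first bound in (3) by $R$ gives $FDP\le\alpha+o_p(1)$. If $\pi_0>\alpha$, dividing the second by $m-R$ gives $FNP\le\beta+o_p(1)$. The event $\{T_d>N\}$ is negligible by Step 1. Both proportions lie in $[0,1]$, so taking expectations gives $\limsup FDR\le\alpha$ and $\limsup FNR\le\beta$, respectively. $\blacksquare$

## Appendix B. Proof of Theorem 2

**(a)** Put $u_n=\max_i|\hat t_n^i-t_n^i|$. By bounded convergence, $E(u_n)\to0$ as $m\to\infty$. The event $\{T_d=n\}$ and the decisions made on it are $\sigma_n$-measurable. On that event, (1) gives

$$
E(FDP\mid\sigma_n)=\frac1{s\vee1}\sum_{i\in\mathfrak R_n(s)}t_n^i\le\alpha+u_n.
$$

With $N$ from Theorem 1, it follows that

$$
FDR\le\alpha+\sum_{n=k}^NE(u_n)+\mathbb P(T_d>N)=\alpha+o(1).
$$

The same calculation with $1-t_n^i$ on the accepted set gives $FNR\le\beta+o(1)$.

**(b)** If (2) holds, apply Theorem 1. Otherwise $\pi_1<\beta$ or $\pi_0<\alpha$.

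Since $E(t_k^1)=\pi_0$, the law of large numbers and Assumption 3 give $m^{-1}\sum_i\hat t_k^i\to\pi_0$ in probability. So, with probability tending to one, $s=0$ is admissible at time $k$ exactly when $\pi_1<\beta$, and $s=m$ is admissible exactly when $\pi_0<\alpha$. On this event the rule stops at time $k$ in one of two ways.

- It takes $s=0$, and $\pi_1<\beta$. Then $FDP=0$ and $FNP=m_1/m=\pi_1+o_p(1)$.
- It takes $s=m$, and $\pi_0<\alpha$. Then $FNP=0$ and $FDP=m_0/m=\pi_0+o_p(1)$.

Thus $FDP\le\alpha$ and $FNP\le\beta$ with probability tending to one. Taking expectations completes the proof. $\blacksquare$
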